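\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.8cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\pr}{\mathrm{pr}}

\title[Phase-rotation codes of distance at most four]
{A Short Proof of the Eigenvalue Bounds for Phase-Rotation Codes
of Distance at Most Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the bounds of Abiad, Peters and
Ravagnani on the size of phase-rotation codes of minimum distance $2$, $3$
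and $4$, for all the parameters that they cover. Averaging a code of
distance $3$ along lines produces pairwise independent random bits, and one
second-moment inequality gives every bound for that distance. The bounds for
distances $2$ and $4$ follow by deleting a coordinate, except for binary codes
of even length, where one extra linear factor is used. No spectrum has to be
computed. The part of the comparison with the Singleton-type bound that was
originally checked by software reduces to one factorization.

\medskip

\noindent\textbf{Keywords:} coding theory, phase-rotation metric,
eigenvalue bounds, limited independence, puncturing.\\
\noindent\textbf{MSC:} 94B65, 05C50
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the size of codes for a channel that can corrupt single
symbols and can also add one constant to all the symbols of a word. The
distance suited to this channel is the \textit{phase-rotation metric} of
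Gabidulin and Bossert~\cite{GB}. It is a projective metric, so its codes obey
the Singleton-type bound of Riccardi and Sauerbier Couv\'ee~\cite{RS}.

Abiad, Peters and Ravagnani~\cite{APR} improved on that bound with their
\textit{Eigenvalue Method}. They test the method numerically on several
metrics, and they prove five theorems with it, all for the phase-rotation
metric \cite[Theorems 37, 40, 43, 46 and 49]{APR}. These give twelve closed
formulas for the minimum distances $d=2,3,4$. We regard them as the main
theorem of~\cite{APR} and collect them in Theorem~\ref{th:main}. The original
proof, the only one we know of, finds the spectrum of a Cayley graph by
character sums. It then invokes Hoffman's ratio bound and the optimized
Ratio-type bounds of degree two~\cite{ACF} and degree three~\cite{KN}, with a
separate calculation for each theorem. For $q\ge3$ and $d=3,4$, the comparison
with the Singleton-type bound relies on software.

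Our proof quotes no outside result and rests on two observations. The first is
that the bounds for $d=3$ depend only on the mean and variance of a random
variable with values in an arithmetic progression. This variable can be built
directly from the code. The second is that, unless $q=2$ and the length $n$ is
even, the formula of~\cite{APR} for distance $4$ is a distance-$3$ bound for
length $n-1$ in disguise. Puncturing therefore proves it. The even binary
lengths take a few more lines.

The tools are classical. Our random variable encodes Delsarte's dual distance
distribution~\cite{Del}, and we construct it with projections of the kind used
in the Efron--Stein decomposition~\cite{ES}. Peled, Yadin and
Yehudayoff~\cite{PYY} describe how the density of a linear code in the Hamming
metric becomes the probability that $(d-1)$-wise independent bits all equal
$1$. The sharp bounds on this probability under pairwise and $3$-wise
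independence follow from work of Boros and Pr\'ekopa~\cite{BP};
see~\cite{BGP} and \cite[Section 2]{BEKK}. Our puncturing step mirrors the
reduction from $3$-wise to pairwise independence in~\cite{BGP}. Quadratics
with roots at two consecutive admissible values go back at least to Bose and
Bush~\cite{BoBu}, and closely related explicit forms of Delsarte's bound in the
Hamming metric appear in~\cite{BeBr,SWK}. Our contribution is to derive all of
Theorem~\ref{th:main} from these ideas, together with a parity constraint that
the phase rotation imposes when $q=2$.

Section~\ref{sec:prelim} fixes the notation and treats puncturing.
Section~\ref{sec:method} constructs the random bits. In
Section~\ref{sec:bounds} we prove the bounds and compare them with the
Singleton-type bound. Section~\ref{sec:relation}, on which nothing else
depends, explains how the argument relates to the spectral one.

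\section{Preliminaries}\label{sec:prelim}

Throughout, $q$ is a prime power, $n$ is a positive integer, and
\[
N:=n+1,\qquad D:=N(q-1),\qquad [N]:=\{1,\dots,N\}.
\]
Let $\mathbf v_1,\dots,\mathbf v_n$ be the standard basis of $\Fq^n$ and let
$\mathbf v_N:=(1,\dots,1)$. For $I\subseteq[N]$ let $F_I$ be the span of the
$\mathbf v_i$ with $i\in I$, and write $F_i:=F_{\{i\}}$. Any $n$ of these $N$
vectors are linearly independent, so $|F_I|=q^{|I|}$ whenever $|I|\le n$.

\subsection{Coding theory}

\begin{definition}
The \textit{phase-rotation weight} $w_\pr(\mathbf x)$ of $\mathbf x\in\Fq^n$
is the least $|I|$ with $\mathbf x\in F_I$. A \textit{code of distance $d$} is
a nonempty set $\cC\subseteq\Fq^n$ with $w_\pr(\mathbf x-\mathbf y)\ge d$ for
all distinct $\mathbf x,\mathbf y\in\cC$. Its \textit{density} is
$\rho:=|\cC|/q^n$. The largest size of such a code is $A_q^\pr(n,d)$.
\end{definition}

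Codes need not be linear. They can be punctured as in the Hamming metric.

\begin{lemma}\label{lem:puncture}
If $n\ge2$ and $d\ge2$, then $A_q^\pr(n,d)\le A_q^\pr(n-1,d-1)$.
\end{lemma}

\begin{proof}
Deleting the last coordinate is a linear map $\pi$ with kernel $F_n$. It sends
the $\mathbf v_i$ with $i\ne n$ to the vectors that define the weight on
$\Fq^{n-1}$. Hence $w_\pr(\mathbf x)\le w_\pr(\pi(\mathbf x))+1$. So $\pi$ maps
a code of distance $d$ injectively onto a code of distance $d-1$.
\end{proof}

\subsection{Graph theory}

In the graph $G_\pr(\Fq^n)$, two vectors of $\Fq^n$ are adjacent when their
difference has weight $1$. Steps along the same line $F_i$ can be merged, so
the graph distance from $\mathbf x$ to $\mathbf y$ is
$w_\pr(\mathbf x-\mathbf y)$. Thus $A_q^\pr(n,k+1)$ is the $k$-independence
number $\alpha_k(G_\pr(\Fq^n))$, in terms of which the five theorems
of~\cite{APR} are phrased.

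\section{The averaging method}\label{sec:method}

In this section we turn a code into $N$ random bits, one for each line $F_i$.

\begin{lemma}\label{lem:bits}
Let $2\le d\le n+1$, and let $\cC\subseteq\Fq^n$ be a code of distance $d$ and
density $\rho$. There are random variables $X_1,\dots,X_N\in\{0,1\}$ such that
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\E\prod_{i\in I}X_i=q^{-|I|}$ whenever $|I|<d$;
\item $\Pr(X_1=\dots=X_N=1)=\rho$;
\item if $q=2$, the number of $i$ with $X_i=0$ is even with probability $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider real functions on $\Fq^n$ with the standard inner product. For a
subspace $U$, let $P_U$ replace a function by its average on each coset of
$U$. This is an orthogonal projection. Moreover $P_UP_W=P_{U+W}$, because a sum
of independent uniform elements of $U$ and $W$ is uniform on $U+W$. So the
projections $P_i:=P_{F_i}$ commute, and the operators
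\[
\Pi_\xi:=\prod_{i:\,\xi_i=1}P_i\prod_{i:\,\xi_i=0}(\Id-P_i),
\qquad \xi\in\{0,1\}^N,
\]
are orthogonal projections with sum $\Id$. Let $f$ be the indicator function
of $\cC$, scaled to have norm~$1$. The numbers $\langle f,\Pi_\xi f\rangle$ are
nonnegative and sum to $1$. Take them as the distribution of
$(X_1,\dots,X_N)$. Summing over the $\xi$ that equal $1$ on $I$ gives
\begin{equation}\label{eq:products}
\E\prod_{i\in I}X_i=\Big\langle f,\prod_{i\in I}P_i\,f\Big\rangle
=\langle f,P_{F_I}f\rangle\qquad\text{for all }I\subseteq[N].
\end{equation}

If $|I|<d$, a coset of $F_I$ has $q^{|I|}$ points and contains at most one code
word. So $P_{F_I}f=q^{-|I|}f$ on $\cC$, which gives (a). If $I=[N]$, then
$F_I=\Fq^n$ and $P_{F_I}f=\rho f$ on $\cC$, which gives (b).

If $q=2$, then $2P_i-\Id$ is translation by $\mathbf v_i$, and
$\mathbf v_1+\dots+\mathbf v_N=\mathbf 0$. Expanding and using
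\eqref{eq:products},
\[
\E\prod_{i=1}^N(2X_i-1)=\Big\langle f,\prod_{i=1}^N(2P_i-\Id)f\Big\rangle
=\langle f,f\rangle=1 .
\]
The product on the left is $\pm1$, so it is $1$ with probability $1$. This
is (c).
\end{proof}

\subsection{Moment bounds}

In the setting of Lemma~\ref{lem:bits}, discard the outcomes of probability
zero and put
\[
Y_i:=qX_i-1,\qquad S:=Y_1+\dots+Y_N .
\]
By (a) we have $\E Y_i^2=q-1$, and
$\E\prod_{i\in I}Y_i=(1-1)^{|I|}=0$ for $0<|I|<d$. Therefore
\begin{equation}\label{eq:moments}
\E S=0,\qquad \E S^2=D\ \text{ if }d\ge3,\qquad
\E S^3=0\ \text{ if }d\ge4\text{ and }q=2 .
\end{equation}
For the last equality, note that $Y_i^2=1$ when $q=2$, so each $Y_iY_jY_k$
reduces to a product of one or three distinct factors.

Next, $D-S$ is $q$ times the number of zero bits. By (b), $S=D$ with
probability $\rho$. Hence
\begin{equation}\label{eq:markov}
\rho\,g(D)\le\E\,g(S)\qquad\text{for every polynomial $g$ with }g(S)\ge0 .
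\end{equation}
Also $S\equiv D\pmod h$, where $h:=q$ if $q\ge3$ and, thanks to (c), $h:=4$ if
$q=2$. If $a\equiv D\pmod h$ and $b=a+h$, then $S$ never lies strictly between
$a$ and $b$, so $(S-a)(S-b)\ge0$. For $d\ge3$, \eqref{eq:moments} and
\eqref{eq:markov} now give
\begin{equation}\label{eq:key}
\rho\,(D-a)(D-b)\le D+ab .
\end{equation}

\section{Bounds in the phase-rotation metric}\label{sec:bounds}

We now prove the five theorems of~\cite{APR}, with their original hypotheses.

\begin{theorem}[{\cite[Theorems 37, 40, 43, 46 and 49]{APR}}]\label{th:main}
Let $q\ge3$, $m=\lfloor n/q\rfloor$ and $\ell=\lceil (n-1)/q\rceil$. Then
\begin{align}
A_q^\pr(n,2)&\le q^{n-1} &&\text{for }n\ge2,\label{eq:d2}\\
A_q^\pr(n,3)&\le q^{n-2}\,\frac{n(n+1)+mq(mq+q-2n-2)}{(n-m)(n+1-m)}
 &&\text{for }n\ge2,\label{eq:d3}\\
A_q^\pr(n,4)&\le q^{n-3}\,\frac{n(n+2q-1)+\ell q(\ell q-q-2n)}
 {(n-\ell)(n+1-\ell)} &&\text{for }n\ge3.\label{eq:d4}
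\end{align}
For $q=2$, the quantity $2^{-n}A_2^\pr(n,d)$ is at most the corresponding entry
of Table~\ref{tab:binary}, for the lengths indicated there.
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{|c|c|c|c|}
\hline
$n\bmod4$ & $d=2$, $n\ge2$ & $d=3$, $n\ge3$ & $d=4$, $n\ge5$\\
\hline\hline
$0$ & $\dfrac{n-1}{2n}$ & $\dfrac{n-2}{n(n+4)}$
    & $\dfrac{n^2-n+4}{2n^2(n+4)}$\\
$1$ & $\dfrac12$ & $\dfrac{n-3}{(n-1)(n+3)}$
    & $\dfrac{n-3}{2(n-1)(n+3)}$\\
$2$ & $\dfrac{n-1}{2n}$ & $\dfrac1{n+2}$
    & $\dfrac{n-5}{2(n-2)(n+2)}$\\
$3$ & $\dfrac12$ & $\dfrac1{n+5}$ & $\dfrac1{2(n+1)}$\\[1ex]
\hline
\end{tabular}
\medskip
\caption{Upper bounds on the density of a binary phase-rotation code.}
\label{tab:binary}
\end{table}

\begin{proof}
\textbf{Distance $3$.} Let $q\ge3$ and $n\ge2$. For any integer $j<n$, take
$a=jq-N$ and $b=a+q$ in \eqref{eq:key}. Then $D-a=q(N-j)$, $D-b=q(n-j)$ and
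$D+ab=nN+jq(jq+q-2N)$. Hence
\begin{equation}\label{eq:R}
A_q^\pr(n,3)\le q^{n-2}R(n,j),\qquad
R(n,j):=\frac{n(n+1)+jq(jq+q-2n-2)}{(n-j)(n+1-j)} .
\end{equation}
The choice $j=m$ is \eqref{eq:d3}. For $q=2$ and $n\ge3$ we have $D=n+1$, and
we take
\begin{equation}\label{eq:roots}
(a,b)=(-3,1),\ (-2,2),\ (-1,3),\ (-4,0)\qquad
\text{for }n\equiv0,1,2,3\pmod4,
\end{equation}
respectively. Then $b<D$, and \eqref{eq:key} is the column $d=3$ of the table.

\smallskip
\textbf{Distances $2$ and $4$, with $q\ge3$ or $n$ odd.} We apply
Lemma~\ref{lem:puncture}. First,
$A_q^\pr(n,2)\le A_q^\pr(n-1,1)=q^{n-1}$. Second, for $q\ge3$ and $n\ge3$ we
have $\ell<n$, so \eqref{eq:R} gives
\[
A_q^\pr(n,4)\le A_q^\pr(n-1,3)\le q^{n-3}R(n-1,\ell-1).
\]
This is \eqref{eq:d4}, because
\[
(n-1)n+(\ell-1)q(\ell q-2n)=n(n+2q-1)+\ell q(\ell q-q-2n).
\]
Third, for $q=2$ and odd $n\ge5$, the table entry for $d=4$ and length $n$ is
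half the entry for $d=3$ and length $n-1$, so it also follows from the lemma.

\smallskip
\textbf{Distances $2$ and $4$, with $q=2$ and $n$ even.} Now $N$ is odd, so by
Lemma~\ref{lem:bits}(c) at most $n$ bits are zero. Thus $S+n-1\ge0$. For $d=2$,
\eqref{eq:markov} with $g(x)=x+n-1$ gives $2n\rho\le n-1$, as required. For
$d=4$, take $g(x)=(x+n-1)(x-a)(x-b)$ with $a,b$ from \eqref{eq:roots}. Since
$ab=-3$, \eqref{eq:moments} and \eqref{eq:markov} give
\[
2n(D-a)(D-b)\,\rho\le(n-1)(n-2)-(a+b)(n+1).
\]
For $n\equiv0\pmod4$ this reads $2n^2(n+4)\rho\le n^2-n+4$. For
$n\equiv2\pmod4$ it reads $2n(n+2)(n-2)\rho\le n(n-5)$. These are the last two
entries.
\end{proof}

Next we recover the comparison made in
\cite[Propositions 39, 42, 45, 48 and 51]{APR}. The Singleton-type bound used
there is $q^{n-d+1}$ if $d\le\lceil n-n/q\rceil$, and $1$ otherwise.

\begin{proposition}\label{prop:singleton}
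Every bound on $A_q^\pr(n,d)$ in Theorem~\ref{th:main} is at most $q^{n-d+1}$.
It is at most the Singleton-type bound unless $(q,n,d)$ is $(3,3,3)$,
$(3,4,4)$ or $(4,4,4)$.
\end{proposition}

\begin{proof}
Let $q\ge3$. The denominator of $R(n,j)$ is $nN+j(j+1-2N)$ and its numerator is
$nN+jq((j+1)q-2N)$. Their difference is $j(q-1)\big(2N-(j+1)(q+1)\big)$, so
\[
1-R(n,j)=\frac{j(q-1)\big(2(n-jq)+(j-1)(q-1)\big)}{(n-j)(n+1-j)} .
\]
This is nonnegative for integers $j$ with $0\le jq\le n$. Both $(n,m)$ and
$(n-1,\ell-1)$ satisfy that condition, which proves the first claim for
$q\ge3$. If $\lceil n-n/q\rceil\le d-1$, then $n\le3(d-1)/2$, and so
$n\in\{d-1,d\}$. For $n=d-1$ we have $q^{n-d+1}=1$. The case $n=d$ forces
$q\le n$, which leaves the three listed triples.

Let $q=2$. The entries in the three columns of Table~\ref{tab:binary} are at
most $\frac12$, $\frac1{n+2}$ and $\frac1{2(n+1)}$, respectively, and hence at
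most $2^{1-d}$. If $\lceil n/2\rceil\le d-1$, then $(n,d)$ is $(2,2)$, $(3,3)$,
$(4,3)$, $(5,4)$ or $(6,4)$. In each case the entry is $2^{-n}$.
\end{proof}

\begin{remark}
Bounds for the Hamming metric in length $n+1$ do not suffice to prove
Theorem~\ref{th:main}. For $n\ge2$, a phase-rotation code $\cC$ of distance $3$
lifts to the code
$\{(\mathbf c,0)+\lambda(1,\dots,1):\mathbf c\in\cC,\ \lambda\in\Fq\}$, which
has length $n+1$, Hamming distance at least $3$, and the same density
(see~\cite{RS} for this quotient description). But for $q=2$ and $n+1=2^r-2$
with $r\ge3$, the shortened Hamming code has density $1/(n+3)$, which exceeds
the entry in Table~\ref{tab:binary}. The gain comes from
Lemma~\ref{lem:bits}(c).
\end{remark}

\section{Relation with the eigenvalue bounds}\label{sec:relation}

The proof above did not need the spectrum of $G_\pr(\Fq^n)$, which is
determined in \cite[Proposition 29]{APR}. The projections of
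Lemma~\ref{lem:bits} nevertheless give it quickly.

\begin{proposition}\label{prop:spectrum}
Let $n\ge2$. The adjacency spectrum of $G_\pr(\Fq^n)$ consists of the numbers
$D-qt$ for $0\le t\le N$, with (possibly zero) multiplicities
\[
\binom Nt\,\frac{(q-1)^t+(-1)^t(q-1)}{q}.
\]
\end{proposition}

\begin{proof}
The lines $F_i$ are distinct, so the adjacency matrix is
$A=\sum_i(qP_i-\Id)$. If $\xi$ has $t$ zeros, then $A\Pi_\xi=(D-qt)\Pi_\xi$.
The $\Pi_\xi$ have mutually orthogonal images and sum to $\Id$, so it remains
to find their ranks, that is, their traces. The trace of $P_{F_I}$ is the
number of cosets of $F_I$. This is $q^{n-|I|}$, except that it is $1$ instead
of $1/q$ for $I=[N]$. Expanding $\Pi_\xi$ gives
\[
\operatorname{tr}\Pi_\xi
=\sum_{s=0}^t(-1)^s\binom ts q^{t-1-s}+(-1)^t\Big(1-\frac1q\Big)
=\frac{(q-1)^t+(-1)^t(q-1)}q .\qedhere
\]
\end{proof}

\begin{remark}
Let $n\ge2$ and $2\le d\le n+1$. The last proof shows that $S$ takes its values
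among the eigenvalues of $A$, and that $\E\,g(S)=\langle f,g(A)f\rangle$. If
$\deg g<d$, then by Lemma~\ref{lem:bits}(a) this number is the same for all
codes of distance $d$. Taking a code with one word shows that it equals every
diagonal entry of $g(A)$. Now let $p$ have degree less than $d$, let
$\lambda(p)$ be its least value on the eigenvalues other than $D$, and assume
that $p(D)>\lambda(p)$. Then \eqref{eq:markov} with $g=p-\lambda(p)$ becomes
\[
A_q^\pr(n,d)\le
q^n\,\frac{p(A)_{\mathbf 0\mathbf 0}-\lambda(p)}{p(D)-\lambda(p)},
\]
which is the Ratio-type bound of~\cite{ACF} for this graph. So the two proofs
of Theorem~\ref{th:main} rest on the same positivity. The present one is
shorter because it uses only a congruence and a lower bound for $S$, and
because puncturing replaces the optimization over cubic polynomials in all but
the even binary case.
\end{remark}

\end{document}
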